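# Square-Root Time Methods for Large-Scale Population Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov decision processes (MDPs) for the control of $N$ exchangeable individuals distributed over a fixed number of compartments. This class contains the dynamic SIS epidemic models used to benchmark inexact policy iteration. General-purpose solvers visit all $n$ states, and a single Bellman update typically involves about $n^{3/2}$ non-negligible transition probabilities. We show that about $\sqrt n$ operations suffice, and that this exponent is optimal. For two compartments and piecewise analytic data, which includes the SIS model, we give a deterministic method that computes the optimal cost at all states to accuracy $\varepsilon$ in time $\tilde O(\sqrt N/(1-\gamma))$, with polylogarithmic dependence on $1/\varepsilon$. Under the strong exponential time hypothesis the exponent $1/2$ cannot be lowered, even for the cost of one state of the SIS model with reproduction numbers in $[1/2,2]$. For any number of compartments and arbitrary data, we carry out Bellman updates in nearly linear time. Under a mild noise condition we solve such problems in time $\tilde O(\min\{n,\sqrt n/\varepsilon^2\})$, up to factors polynomial in the horizon and the number of actions, and we prove a matching unconditional lower bound.

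## 1 Introduction

Many MDPs are large because their state counts individuals. A population of size $N$ divided into $d+1$ compartments has $n=\Theta(N^d)$ states, even when a few parameters describe the whole model. The design of health policies for an epidemic is a standard example [3]. Gargiani et al. [1] introduced a controlled susceptible-infectious-susceptible (SIS) model of this kind as their large-scale benchmark, and reported that inexact policy iteration solves it up to about $3.7$ times faster than policy iteration. Epidemic control is also a case study for the distributed solver of [2]. These works leave open how much computation such problems require.

General-purpose methods need time at least linear in $n$. This holds for the methods of [1, 2], for sampling methods [4] and for recent exact methods [5]. Mean-field control removes the dependence on $N$, but its error is determined by $N$ and cannot be chosen by the user [6]. The closest earlier work is that of Zhang and Gurvich [8], which builds on [7]. Guided by the central limit theorem, they aggregate $n$ states into roughly $\sqrt n$ by matching moments. Their error depends on higher derivatives of a value function, so it too is a property of the model. Algorithms for uncontrolled binomial chains are studied in [9].

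We show that the square root can be reached for the original finite-population problem at any prescribed accuracy, and that it cannot be improved. With $m$ actions, discount factor $\gamma$ and $H=1/(1-\gamma)$, our contributions are:

- a deterministic method that solves two-compartment models with piecewise analytic data in time $\tilde O(m^3H\sqrt N)$, with polylogarithmic dependence on the accuracy (Theorem 8);
- a proof that, under the strong exponential time hypothesis, no method achieves the exponent $1/2-\delta$ on the SIS model of [1] (Theorem 12);
- for any number of compartments and without smoothness, the bounds $\tilde O(mHn)$ and, under a noise condition, $\tilde O(mH^5\sqrt n/\varepsilon^2)$ (Corollary 4 and Theorem 5), with a lower bound that matches their joint dependence on $n$ and $\varepsilon$ (Theorem 10).

Several ingredients come from other areas. The Fourier sparsity in Lemma 2 is a version of a result of Diakonikolas, Kane and Stewart [10]. We prove it in coordinates that many states can share. Sharing local expansions is the idea of the fast Gauss transform [11], which was applied to option pricing in [12]. Theorem 5 uses an importance-weighted form of Rust's random grids [13], and polynomial interpolation within dynamic programming is used, for instance, in [14]. The lower bounds rely on a change of measure as in [15] and on the hardness of Subset Sum [16].

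Section 2 defines the problem. Section 3 shows how to evaluate expectations quickly. Section 4 presents the two square-root methods, and Section 5 proves the lower bounds.

### 1.1 Notation

We write $\|\cdot\|$ for the infinity-norm and $\mathrm i$ for the imaginary unit. The number $d$ is fixed. The letters $C,c$ denote positive constants that may depend on $d$ and change between occurrences. The accuracy is $\varepsilon\in(0,1]$, and $B\ge1$ is the parameter of Assumption 1 or 2, with $B=1$ if neither is used.

Let $L$ be the least multiple of $5$ above $C_0\log(2NmBH/\varepsilon)$, where $C_0$ is a sufficiently large constant. The notation $\tilde O$ hides factors polynomial in $L$. All computations use numbers of $\tilde O(1)$ bits. We do not track the rounding of explicit formulas, which can be made negligible at this precision.

## 2 Infinite-Horizon Discounted Population Markov Decision Processes

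**Definition 1 (Population MDP).** The state space is $\mathcal S=\{x\in\mathbb Z_{\ge0}^{d+1}:x_0+\dots+x_d=N\}$, with $n=|\mathcal S|$, and there are $m$ actions. Each pair $(x,a)$ has a stage-cost $g(x,a)\in[0,1]$ and a $(d+1)\times(d+1)$ row-stochastic matrix $p(x,a)$. Each individual in compartment $i$ moves independently to compartment $j$ with probability $p_{ij}(x,a)$. The resulting vector of counts $Y$ is the next state.

We write $P(x,a,\cdot)$ for the law of $Y$ and $P_af(x)=\mathbb E f(Y)$. The mean of $Y$ is $\mu$, and the covariance matrix of $(Y_1,\dots,Y_d)$ is $\Sigma$. The optimal cost $V^*$ takes values in $[0,H]$ and is characterized by [17]
$$Q^*(x,a)=g(x,a)+\gamma P_aV^*(x),\qquad V^*(x)=\min_aQ^*(x,a).$$

The model is accessed through an oracle that returns $g(x,a)$ and $p(x,a)$ to the working precision in time $\tilde O(1)$. Rounding $p$ to $b$ bits changes the law of $Y$ by only $O(N2^{-b})$ in total variation. A sublinear method cannot list $n$ values, so we use the following notion of solution.

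**Definition 2 (Solution).** To *solve the MDP to accuracy $\varepsilon$* is to build a data structure that, for every pair $(x,a)$, returns $Q^*(x,a)$ within $\varepsilon$ in time $\tilde O(1)$.

A policy that minimizes the returned values has cost at most $V^*+2\varepsilon H$. It is exactly optimal once $2\varepsilon$ is below the smallest positive value of $Q^*(x,a)-V^*(x)$.

### 2.1 Infectious Disease Model

When $d=1$ we identify a state with the number $x$ of individuals in compartment $1$, the infectious class. With $q=p_{01}$ and $\bar q=p_{11}$, the next state is the sum of independent variables with laws $\mathrm{Bin}(N-x,q)$ and $\mathrm{Bin}(x,\bar q)$.

The *dynamic SIS model* of [1], with homogeneous mixing and rescaled costs, is
$$q(x,a)=1-e^{-R_ax/N},\qquad \bar q=0,\qquad g(x,a)=c_{\rm act}(a)+c_h(x).\tag{1}$$
The reproduction number $R_a$ is the product of the contact rate and the transmission probability under action $a$.

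### 2.2 Dynamic Programming with Errors

All our methods use the following standard estimate.

**Proposition 1.** *Let $V_0=0$ and $V_{t+1}=\min_aQ_{t+1}(\cdot,a)$. Suppose that*
$$\|Q_{t+1}(\cdot,a)-g(\cdot,a)-\gamma P_aV_t\|\le\varepsilon/(2H)$$
*for all $a$ whenever $\|V_t\|\le2H$. Then $\|V_t\|\le2H$ for all $t$, and $\|Q_t-Q^*\|\le\varepsilon$ for $t\ge H\log(2H/\varepsilon)$.*

*Proof.* The first claim follows by induction from $1+2\gamma H+1/2\le2H$. For the second, combine $\|Q_{t+1}-Q^*\|\le\gamma\|V_t-V^*\|+\varepsilon/(2H)$ with $\|V_t-V^*\|\le\|Q_t-Q^*\|$. This gives $\|Q_t-Q^*\|\le\gamma^tH+\varepsilon/2$. ∎

## 3 The Transition Operator

This section makes no assumption on $p$ or $g$. We show that each expectation $P_af(x)$ depends essentially on a few local Fourier coefficients of $f$.

Take a spanning tree on the compartments, rooted at $0$. For an edge $e$, let $A_e$ be the set of compartments below $e$, and let $Z_e(y)=\sum_{j\in A_e}y_j$. With a suitable ordering, $Z$ is obtained from $(y_1,\dots,y_d)$ by a triangular $0$–$1$ matrix $U$ with unit diagonal. Hence $Z(y)$ determines $y$.

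A *window* consists of such a tree and an integer box $W=\prod_e[c_e,c_e+M_e)$, where each $M_e\ge4$ is a power of two and $c_e$ is a multiple of $M_e/4$. For integer vectors $k$ with $-M_e/2<k_e\le M_e/2$, set $\theta^k=(2\pi k_e/M_e)_e$ and
$$\hat f_W(k)=\frac1{|W|}\sum_{y\in\mathcal S:\,Z(y)\in W}e^{-\mathrm i\theta^k\cdot Z(y)}f(y).$$

**Lemma 2 (sparse Fourier representation).** *For every pair $(x,a)$ the following hold.*

*(a) One can compute in time $\tilde O(1)$ a window $W$ that contains $\mathbb EZ(Y)$ in its convex hull, has sides $M_e=\Theta(L\sqrt{1+\operatorname{Var}Z_e(Y)})$, and satisfies*
$$\Big|P_af(x)-\sum_{\|k\|\le C_2L^2}\varphi(\theta^k)\hat f_W(k)\Big|\le3e^{-L}\|f\|\tag{2}$$
*for every $f$. Here $C_2$ is a constant and $\varphi(\theta)=\mathbb Ee^{\mathrm i\theta\cdot Z(Y)}$. If $d=1$, the same window, of length $M$, also works for any pair whose mean differs by at most $M/8$ and whose variance differs by a factor of at most $2$.*

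*(b) $\max_yP(x,a,y)\le C\det(I+\Sigma)^{-1/2}$.*

*Proof.* Give the pair of compartments $\{j,l\}$ the weight $w_{jl}=\sum_ix_ip_{ij}p_{il}$, and choose a spanning tree of maximum weight. The variable $Z_e(Y)$ is a sum of independent Bernoulli variables, with variance
$$v_e=\sum_{j\in A_e,\ l\notin A_e}w_{jl}\le d^2w_e.$$
The inequality holds because $e$ is a heaviest edge across its cut.

Put $u_j=\exp(\mathrm i\sum_{e:\,j\in A_e}\theta_e)$. Then
$$\varphi(\theta)=\prod_i\Big(\sum_jp_{ij}u_j\Big)^{x_i},\qquad\Big|\sum_jp_{ij}u_j\Big|^2=1-\sum_{j<l}p_{ij}p_{il}|u_j-u_l|^2.\tag{3}$$
Let $\theta\in[-\pi,\pi]^d$. For a tree edge $e=\{j,l\}$ we have $|u_j-u_l|=|e^{\mathrm i\theta_e}-1|\ge2|\theta_e|/\pi$. Keeping only the tree edges gives
$$|\varphi(\theta)|\le\exp\Big(-c\sum_ev_e\theta_e^2\Big)\le C\exp\Big(-c\sum_e(1+v_e)\theta_e^2\Big).\tag{4}$$

For (a), let $M_e$ be the least power of two above $C_1L\sqrt{1+v_e}$. Choose $c_e$ so that $\mathbb EZ_e(Y)-c_e\in[M_e/4,M_e/2)$. For large $C_1$, Bernstein's inequality shows that a Bernoulli sum of variance at most $2v_e$ deviates from its mean by $M_e/8$ or more with probability at most $e^{-L}/d$. Thus $Z(Y)\notin W$ with probability at most $e^{-L}$.

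Regard $f$ as a function on $W$ that vanishes at points that are not states. By discrete Fourier inversion, the sum of $\varphi(\theta^k)\hat f_W(k)$ over all $k$ is the expectation of its periodic extension. This differs from $P_af(x)$ by at most $2e^{-L}\|f\|$.

Moreover, $|\hat f_W(k)|\le\|f\|$, and (4) gives $|\varphi(\theta^k)|\le C\exp(-c\sum_ek_e^2/L^2)$. For large $C_2$, the terms omitted in (2) therefore contribute at most $e^{-L}\|f\|$, even if the variances are halved. This proves (a), including its last sentence.

For (b), integrating (4) gives $P(x,a,y)\le C\prod_e(1+v_e)^{-1/2}$. By Hadamard's inequality,
$$\det(I+\Sigma)=\det(UU^\top+U\Sigma U^\top)\le\prod_e(d+v_e).\qquad∎$$

**Lemma 3 (fast expectations).** *The number $P_af(x)$ can be computed within $4e^{-L}\max\{1,\|f\|\}$ at the following costs.*

*(a) If $f$ has $K$ nonzero entries, then after preprocessing in time $\tilde O(K)$, each pair $(x,a)$ costs $\tilde O(1)$.*

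*(b) If $d=1$ and $f$ is given by a sorted list of polynomial pieces of degree at most $L$, the cost is $\tilde O(1)$ times the number of pieces that meet the window of $(x,a)$.*

*Proof.* The sum in (2) has $\tilde O(1)$ terms, and (3) gives $\varphi$ by repeated squaring. It remains to obtain $\hat f_W(k)$.

(a) There are $\tilde O(1)$ relevant choices of tree and side lengths. For each choice, a state lies in $4^d$ windows. We add each nonzero entry to the coefficients of its windows, which we keep in a search tree.

(b) For a piece with polynomial $u$, put $\zeta=e^{-\mathrm i\theta^k}$. The equation $\zeta F(y+1)-F(y)=u(y)$ is a triangular system for a polynomial $F$ of degree at most $L+1$. Its pivots are positive integers if $\zeta=1$, and have modulus at least $4/M$ otherwise. The sum over the piece telescopes:
$$\sum_{y=y_1}^{y_2}u(y)\zeta^y=F(y_2+1)\zeta^{y_2+1}-F(y_1)\zeta^{y_1}.\qquad∎$$

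Proposition 1 and Lemma 3(a) give a first bound.

**Corollary 4 (nearly linear time).** *Every population MDP can be solved to accuracy $\varepsilon$ deterministically in time $\tilde O(mHn)$.*

Lemma 3(a) also multiplies a vector by the transition matrix of any policy in time $\tilde O(n)$. It can therefore supply the matrix-vector products for Richardson's method, the minimal residual method and GMRES in inexact policy iteration.

## 4 Square-Root Time Methods

### 4.1 Any Number of Compartments

To avoid visiting every state we need some randomness in the transitions. The next condition asks for a generalized variance of order $N^d$, and allows it to vanish quadratically as a compartment empties.

**Assumption 1.** For every pair $(x,a)$,
$$\det(I+\Sigma)\ge\frac{N^d}{B^2}\prod_{j=0}^d\Big(\frac{1+\mu_j}N\Big)^2.$$

It holds with $B$ independent of $N$ in the following cases.

- All entries of $p$ are bounded away from zero. Then $\Sigma\succeq cNI$.
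- The model is (1) with bounded $R_a$. Then $\Sigma\ge e^{-R_a}\mu_1$.
- The model has permanent immunity (SIR), infection probability as in (1), $R_a$ in a compact subset of $(0,\infty)$, and recovery probabilities in a compact subset of $(0,1)$. Take the infectious class as compartment $0$. Then $\det(I+\Sigma)\ge c(1+x_Sx_I/N)(1+x_I)\ge c(1+x_S)(1+x_I)^2/N$, while $\mu_S\le x_S$ and $\mu_I\le(1+R_a)x_I$.

**Theorem 5 (square-root time for arbitrary data).** *Under Assumption 1, a randomized method solves the MDP to accuracy $\varepsilon$, with probability at least $1-1/N$, in time $\tilde O(BmH^5\sqrt n/\varepsilon^2)$.*

*Proof.* We first construct one distribution that dominates all transitions. Let $J=\lceil\log_2(N+2)\rceil$ and pick a compartment uniformly at random. For each other compartment $j$, independently pick $l$ uniformly in $\{0,\dots,J-1\}$, and then pick the integer $1+y_j$ uniformly in $[2^l,2^{l+1})$. Complete $y$ so that its entries sum to $N$, and discard it if it is not a state.

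The probability $\lambda(y)$ of obtaining a state $y$ is explicit and satisfies
$$\lambda(y)\ge\frac1{(d+1)J^d}\sum_i\prod_{j\ne i}\frac1{1+y_j}\ge\frac{N}{(d+1)J^d\prod_j(1+y_j)}.$$
Lemma 2(b) and Assumption 1 give
$$P(x,a,y)\le CBN^{d/2+1}\Big/\prod_j(1+\mu_j).$$
If $1+y_j\le3L(1+\mu_j)$ for all $j$, it follows that $P(x,a,y)\le\Lambda\lambda(y)$ with $1\le\Lambda=\tilde O(B\sqrt n)$. Otherwise, the bound $\mathbb Ee^{Y_j}\le e^{2\mu_j}$ gives $P(x,a,y)\le e^{-L}\le\lambda(y)$. Hence $P(x,a,\cdot)\le\Lambda\lambda$ in all cases.

Let $\eta=\varepsilon/(8H^2)$ and make $K=\lceil3\Lambda\eta^{-2}\log(4mnN)\rceil$ independent draws. Let $\mathcal G$ be the set of states drawn, and let $\omega(y)$ be the multiplicity of $y$ divided by $K\lambda(y)$.

For fixed $f$ with values in $[0,1]$, the number $P_a(\omega f)(x)$ is an average of $K$ independent variables in $[0,\Lambda]$. They have mean $P_af(x)$ and variance at most $\Lambda$. By Bernstein's inequality, with probability at least $1-1/N$,
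$$|P_a(\omega f)(x)-P_af(x)|\le\eta\qquad\text{for all }(x,a)\text{ and }f\in\{1,V^*/H\}.$$

On this event, $\hat P_af=P_a(\omega f)/P_a\omega$ defines transition probabilities from $\mathcal S$ into $\mathcal G$, and $\|\hat P_aV^*-P_aV^*\|\le4\eta H$. The optimal $Q$-function $\hat Q$ for these transitions satisfies
$$\|\hat Q-Q^*\|\le\gamma\|\hat Q-Q^*\|+4\eta H,$$
so $\|\hat Q-Q^*\|\le\varepsilon/2$.

The set $\mathcal G$ is closed under $\hat P$. We apply Proposition 1 on $\mathcal G$ with accuracy $\varepsilon/4$, and evaluate the numerator and denominator of $\hat P_af$ by Lemma 3(a). The errors are small enough because $P_a\omega\ge1/2$ and $\|\omega\|\le(2N)^{O(1)}$. Each of the $\tilde O(H)$ iterations costs $\tilde O(mK)$. A query at any $(x,a)$ is answered by one more update from the stored coefficients. ∎

### 4.2 High Accuracy for Two Compartments

Sampling loses its advantage at accuracy $n^{-1/4}$, and Theorem 10 shows that this is unavoidable for arbitrary data. For $d=1$ and piecewise analytic data we now remove the polynomial dependence on $1/\varepsilon$. Let $\rho(x)=\sqrt{\min\{x,N-x\}}$.

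**Assumption 2.** We are given a partition of $\{0,\dots,N\}$ into at most $B$ intervals, called *regimes*. For every pair $(x,a)$:

1. $\operatorname{Var}Y\ge\rho(x)^2/B^2$.
2. There are holomorphic functions on the disc $|z-x|\le\rho(x)/B$ that agree with $g(\cdot,a)$, $q(\cdot,a)$ and $\bar q(\cdot,a)$ at the states of the regime of $x$ in this disc. They satisfy $|g|\le B$ and $|q'|,|\bar q'|\le B/N$.

The assumption concerns the data only, and it permits absorbing states at $0$ and $N$. We assume nothing about the smoothness of $V^*$, the shape of an optimal policy or the stability of the mean dynamics. The reason is that one transition smooths every function.

Set $\varrho(x)=\rho(x)/(C_3B^2L)$, where $C_3$ is a large constant.

**Lemma 6 (analytic smoothing).** *Let Assumption 2 hold, let $\varrho=\varrho(x_0)\ge1$ and let $\|f\|\le1$. For every action $a$ there is a holomorphic function $F$ on $|z-x_0|\le\varrho$, with $|F|\le CL^2$, such that $|F(x)-P_af(x)|\le3e^{-L}$ at all states of the regime of $x_0$ in this disc.*

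*Proof.* Let $W$ be the window of $(x_0,a)$, with length $M$, and let $\sigma^2$ be the variance at this pair. Then $\sigma\ge C_3BL\varrho$.

On the disc we have $|q|,|\bar q|\le2$ and $|z|,|N-z|\le2N$. The formulas for the mean and the variance therefore have derivatives of size $O(B)$. For large $C_3$, both change by at most $\min\{M/8,\sigma^2/2\}$ on the disc. Thus (2) holds with the same window at all states under consideration.

Each frequency $\theta$ in (2) satisfies $|\theta|\le CL/\sigma\le1/(16B\varrho)$. Put $s=e^{\mathrm i\theta}-1$ and
$$E_\theta(z)=(N-z)\log(1+sq(z))+z\log(1+s\bar q(z)).$$
This function is holomorphic on the disc, and $e^{E_\theta(x)}$ is the characteristic function of the next state from $x$. We have $\operatorname{Re}E_\theta(x_0)\le0$ and $|E_\theta'|\le8|s|+8B|s|\le1/\varrho$. Hence $|e^{E_\theta}|\le e$ on the disc. Now take
$$F(z)=\sum_{|k|\le C_2L^2}e^{E_{\theta^k}(z)}\hat f_W(k).\qquad∎$$

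We divide the state space into *cells* from left to right. The cell that starts at $x_0$ ends at $x_0+\lfloor\varrho(x_0)/100\rfloor$, or at the end of its regime if that comes first.

Let $D=L/5$ and consider a cell $\{x_0,\dots,x_0+h\}$. If $h\le D$, all its states are *nodes*. Otherwise its nodes are $x_0+j\lfloor h/D\rfloor$ for $j=0,\dots,D$.

**Lemma 7 (number of cells).** *There are $O(B^2L\sqrt N)$ cells, and the window of any pair $(x,a)$ meets $O(B^2L^2)$ of them.*

*Proof.* Give the state $y$ the weight $1/(1+\rho(y))$, which is at most $(1+y)^{-1/2}+(1+N-y)^{-1/2}$. Apart from at most $B$ cells that are cut short, a cell starting at $x_0$ has at least $\max\{1,\varrho(x_0)/100\}$ states, and $\rho\le\rho(x_0)+1$ on it. Its weight is therefore at least $c/(B^2L)$. The total weight is $O(\sqrt N)$, which proves the first claim.

Let $\mu$ be the mean of the next state. Its variance is at most $\min\{\mu,N-\mu\}$, so the window lies within distance $M=O(L\sqrt{1+\mu})$ of $\mu$. If $\mu\ge2M$, the sum of $(1+y)^{-1/2}$ over the window is $O(M/\sqrt\mu)=O(L)$. Otherwise $\mu$ and $M$ are both $O(L^2)$, and the sum is again $O(L)$. The same argument applies to $N-y$. The window thus has weight $O(L)$, which proves the second claim. ∎

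Algorithm 1 interpolates only the smooth functions $Q(\cdot,a)$. It locates the kinks of their minimum exactly and sums across them in closed form.

> **Algorithm 1** Piecewise Polynomial Value Iteration
>
> 1. Construct the cells and their nodes. Set $V_0\leftarrow0$.
> 2. For $t=0,\dots,\lceil H\log(2H/\varepsilon)\rceil-1$:
>    - (a) At each node $x$ and for each action $a$, compute $g(x,a)+\gamma P_aV_t(x)$ by Lemma 3(b), and round it to $O(L)$ bits.
>    - (b) On each cell, let $Q_{t+1}(\cdot,a)$ be the polynomial that interpolates these values.
>    - (c) Split each cell into intervals on which a single action minimizes $Q_{t+1}$. Store these pieces as $V_{t+1}$.
> 3. Return the last $Q$ and its minimizing actions.

**Theorem 8 (square-root time at high accuracy).** *Let $d=1$ and let Assumption 2 hold. Algorithm 1 solves the MDP to accuracy $\varepsilon$ in time $\tilde O(B^4m^3H\sqrt N)$. It returns a greedy policy explicitly, as a list of $\tilde O(B^2m^2\sqrt N)$ intervals with one action each.*

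*Proof.* We first check the hypothesis of Proposition 1. Suppose that $\|V_t\|\le2H$, and put $Q=g(\cdot,a)+\gamma P_aV_t$. Step (a) computes $Q$ at the nodes within $O(He^{-L})$. This settles the cells with $h\le D$.

On any other cell, Lemma 6 and Assumption 2 show that $Q$ is within $6He^{-L}$ of a function that is holomorphic and bounded by $O(B+HL^2)$ on the disc of radius $100h$ about $x_0$. We truncate its Taylor series and use $e^{-L}\le100^{-D}$. On the cell, $Q$ is then within $O((B+HL^2)100^{-D})$ of a polynomial of degree $D$.

Consecutive nodes are at least $h/(2D)$ apart. On the cell, the absolute values of the Lagrange basis polynomials therefore sum to at most
$$\sum_{j=0}^D\frac{(2D)^D}{j!\,(D-j)!}=\frac{(4D)^D}{D!}\le11^D.$$
The interpolation error is thus $O((B+HL^2)9^{-D})$. This is at most $\varepsilon/(2H)$ for large $C_0$, so Proposition 1 applies.

We next bound the cost of step (c). A polynomial $u$ of degree at most $D$ has at most $2D+1$ maximal integer intervals of constant sign, where zero counts as a sign. To find them, first find those of $u(x+1)-u(x)$ recursively. On each of these $u$ is monotone, so bisection locates its sign changes. This takes time $\tilde O(1)$ in exact rational arithmetic. The rounding in step (a) keeps bit lengths from growing between iterations.

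Applying this to all differences $Q_{t+1}(\cdot,a)-Q_{t+1}(\cdot,a')$ gives $O(m^2D)$ pieces per cell. Their minimizing actions are found in time $\tilde O(m^3)$ per cell.

By Lemma 7, step (a) involves $\tilde O(B^2m\sqrt N)$ pairs, and each of their windows meets $\tilde O(B^2m^2)$ pieces. There are $\tilde O(H)$ iterations, which gives the stated time. ∎

**Corollary 9.** *Consider the dynamic SIS model (1) with fixed reproduction numbers $R_a>0$. Let $c_h$ be a fixed piecewise polynomial function, or a multiple of a fixed positive power, of $x/N$. Then the MDP can be solved to accuracy $\varepsilon$ in time $\tilde O(\sqrt N/(1-\gamma))$.*

*Proof.* Concavity gives $q\ge(1-e^{-R_a})x/N$. Hence
$$\operatorname{Var}Y=(N-x)q(1-q)\ge\tfrac12e^{-R_a}(1-e^{-R_a})\rho(x)^2.$$
For $B\ge2$ and $x\ge1$, the discs of Assumption 2 lie in the open right half-plane. There $|q'|\le R_a/N$, and the pieces of $c_h$ are holomorphic and bounded on these discs. Thus Assumption 2 holds with a constant $B$. ∎

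## 5 Lower Bounds

### 5.1 Arbitrary Data

**Theorem 10 (oracle lower bound).** *Fix $d\ge1$, and let $N$ be large and $\varepsilon\le1/80$. Consider population MDPs with two actions and $H=\Theta(\log N)$ that satisfy Assumption 1 with a suitable constant $B$. Any randomized method that estimates $V^*$ at one given state within $\varepsilon$, with probability at least $2/3$, needs*
$$\min\{n,\sqrt n/\varepsilon^2\}\big/(\log N)^{O(1)}$$
*oracle calls in the worst case.*

*Proof.* Decreasing $\varepsilon$ only makes the task harder, so we may assume that $\varepsilon\ge N^{-d/4}\log N$.

Choose $2^{\ell+1}\ge c\sqrt n/\log^dN$ states $\mu^u$, with all entries at least $N/(2d+2)$, whose infinity-norm balls $\mathcal B_u$ of radius $\sqrt N\log N$ are disjoint. Index them by the vertices of a complete binary tree of depth $\ell$ and one sink.

From the ball of an internal vertex, each action selects one child $u$, and every individual moves according to the distribution $\mu^u/N$. From all other states, individuals move according to the distribution of the sink. Then $\Sigma\succeq cNI$, so Assumption 1 holds. The next state misses the intended ball with probability $O(e^{-2\log^2N})$.

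The cost is a bit $g(y)$ at each state of a leaf ball, and zero elsewhere. Let $\gamma=1-1/\ell$. The optimal cost at the centre of the root ball is $\gamma^\ell\min_u\bar g_u+o(\varepsilon)$, where $\bar g_u$ is the expected stage-cost after a move to the leaf $u$.

Under the law $\mathbb P_0$, all bits are independent and fair. Under $\mathbb P_u$, those in $\mathcal B_u$ have mean $1/2-20\varepsilon$ instead. Each transition probability is $O(N^{-d/2})$ by Lemma 2(b). By Hoeffding's inequality, all $\bar g_u$ are therefore within $5\varepsilon$ of their means with probability $1-o(1)$.

Since $\gamma^\ell\ge1/4$, the typical optimal costs under $\mathbb P_0$ and $\mathbb P_u$ are separated by more than $2\varepsilon$. The transcripts of a correct method under these two laws thus have total variation distance at least $1/3-o(1)$.

By the chain rule, their relative entropy is $O(\varepsilon^2)\,\mathbb E_0K_u$, where $K_u$ counts the calls in $\mathcal B_u$. Pinsker's inequality gives $\mathbb E_0K_u\ge c/\varepsilon^2$. Summing over the $2^\ell$ leaves completes the proof. ∎

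### 5.2 The Dynamic SIS Model

Theorem 10 hides information in the oracle, so it says nothing about a model with a short description such as (1). For that model we use the strong exponential time hypothesis (SETH) [18]. It states that for every $\delta>0$ there is a clause width for which satisfiability on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

In Subset Sum we are given positive integers $w_1,\dots,w_\nu\le w^*$ and must decide whether some subset sums to $w^*$. Abboud, Bringmann, Hermelin and Shabtay [16] proved the following. *Under SETH, for every $\delta>0$ there is $\delta'>0$ such that Subset Sum cannot be solved in time $O((w^*)^{1-\delta}2^{\delta'\nu})$.* In particular, time $(w^*)^{1-\delta}\nu^{O(1)}$ is impossible.

In (1), if the prevalence is $z=x/N$, the next prevalence has mean
$$f_R(z)=(1-z)(1-e^{-Rz}).$$
At low prevalence an action approximately adds $\log R$ to $\log z$, so the epidemic can accumulate a subset sum. To reach the exponent $1/2$, however, we must work at a prevalence where the nonlinearity of $f_R$ is much larger than the noise. The next lemma lets us compensate for it to any fixed order.

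For a power series $G$ with $G(0)=0$, let $[G]\in\mathbb R^k$ be its coefficients of degrees $1,\dots,k$.

**Lemma 11 (control of Taylor coefficients).** *For every $k\ge1$ there is a rational $R\in(0,1)$, with $R^{k+1}>3/4$, that has the following property. For $\eta\in\mathbb R^{k+1}$ put*
$$G_\eta=f_{Re^{\eta_k}}\circ\dots\circ f_{Re^{\eta_0}},\qquad\Gamma(\eta)=(\eta_0,[G_\eta]).$$
*Then $\Gamma'(0)$ is invertible. Moreover, the vector $\kappa=\Gamma'(0)^{-1}(1,0,\dots,0)$ has no zero entry, and $\kappa_0+\dots+\kappa_j\ne0$ for $j<k$.*

*Proof.* We use the Koenigs coordinate [19], which is the formal series $\psi(z)=z+\psi_2z^2+\cdots$ with $\psi\circ f_R=R\psi$. The coefficients of $f_R/R$ are polynomials in $R$. Comparing coefficients expresses $(1-R^{j-1})\psi_j$ as a polynomial in $R,\psi_2,\dots,\psi_{j-1}$. Hence $\psi$ exists, and its coefficients are rational functions of $R$ without poles in $|R|<1$. The same holds for the series $\chi$ defined by
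$$\chi(\psi(z))=\psi'(f_R(z))\,\partial_Rf_R(z).$$

Put $u=z(1-z)$. We have $f_R=Ru(1-Rz/2)+O(R^3)$ and $\partial_Rf_R=ue^{-Rz}$. At $R=0$ we get $\psi=u$, so $\psi_2=-1+O(R)$. Coefficient by coefficient as $R\to0$,
$$\psi=u-R(uz/2+u^2)+O(R^2),\qquad\chi\circ\psi=u-R(uz+2u^2)+O(R^2).$$
The inverse series of $u$ is $(1-\sqrt{1-4y})/2$. Therefore
$$\chi(y)=y-R\Big(y^2+\frac y4\big(1-\sqrt{1-4y}\big)\Big)+O(R^2).$$
The bracket has a positive coefficient in every degree from $2$ on, so no coefficient $\chi_l$ vanishes identically in $R$. Choose a rational $R$ close to $1$ at which $\chi_1,\dots,\chi_k$ are nonzero.

In the coordinate $\psi$, the map $f_{Re^{\eta_j}}$ is $y\mapsto R(y+\eta_j\chi(y))+O(\eta_j^2)$. The first-order change in the coefficient of $y^l$ in $\psi\circ G_\eta\circ\psi^{-1}$ is therefore
$$R^{k+1}\chi_l\sum_{j=0}^k\eta_jR^{j(l-1)}.$$
Conjugation by $\psi$ acts diffeomorphically on the first $k$ coefficients. Thus $\eta$ lies in the kernel of the derivative of $[G_\eta]$ at $0$ exactly when $\sum_j\eta_jX^j$ is a multiple of $\prod_{l=0}^{k-1}(1-X/R^l)$.

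This product has constant term $1$. Hence $\Gamma'(0)$ is invertible, and $\kappa$ is the coefficient vector of the product. The partial sums of $\kappa$ are the coefficients of $\prod_{l=1}^{k-1}(1-X/R^l)$. In both products the coefficients alternate strictly in sign. ∎

**Theorem 12 (optimality of the exponent).** *Assume SETH, and fix $\delta>0$ and a rational $\gamma\in(0,1)$. Consider dynamic SIS models (1) with rational $R_a\in[1/2,2]$, with $c_{\rm act}=0$, and with $c_h$ the indicator of a listed union of intervals. No deterministic algorithm computes $V^*$ at one given state within $\varepsilon$ in time*
$$N^{1/2-\delta}\,\mathcal L^{O(1)},$$
*where $\mathcal L$ is the bit length of the input, including $N$ and $\varepsilon$ in binary. The same holds for $\varepsilon=1/16$ if $\gamma$ is part of the input and a factor $H^{O(1)}$ is allowed.*

*Proof.* Let $k=\lceil1/\delta\rceil$, and take $R$ and $\kappa$ from Lemma 11. In Steps 1–4, implicit constants depend only on $k$, and $\alpha>0$ is a constant that is sufficiently small relative to them.

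Take an instance of Subset Sum and append $\lceil H\log(8H)\rceil$ items of weight zero. Each item receives a *round* of $k+2$ time steps. Let $\ell$ be the total number of steps and let $t^*=(k+2)\nu$. We write a time as $t=(k+2)(r-1)+j$, with round $r$ and position $0\le j\le k+1$.

We use one elementary estimate repeatedly. Uniformly for $R'\in[1/2,2]$ and complex $|z|\le1$, we have $f_{R'}(z)=R'z(1+O(|z|))$ and $f_{R'}'(z)=R'(1+O(|z|))$. Let $\Psi$ be a composition of at most $\ell$ such maps, and suppose that all initial products of their reproduction numbers lie in $[1/2,2]$. By induction, for $|z|\le c/\ell$,
$$\Psi(z)=\Psi'(0)z\,(1+O(\ell|z|)),\qquad\Psi'(z)=\Psi'(0)(1+O(\ell|z|)).\tag{5}$$

*Step 1: the actions.* For $0\le t\le\ell$ let $s_t=t+(2\ell+1)t^2\le4\ell^3$. A sum $s_t+s_{t'}$ determines $t+t'$ and $t^2+t'^2$, and hence the multiset $\{t,t'\}$. Put
$$\sigma=\alpha\ell^{-3},\qquad\omega=\alpha^2\sigma,\qquad\xi_t=j\log R+\sigma s_t.$$
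There are two actions $(t,0)$ and $(t,1)$ for each $t<\ell$, all available in every state. The first has $\log R_{t,0}=\xi_{t+1}-\xi_t$.

The first $k+1$ actions of type $0$ in round $r$ compose to $G_{\eta^r}$ for some $\eta^r=O(\alpha)$. Let $\Phi_r$ be the composition of all maps of type $0$ in rounds $1,\dots,r$, with $\Phi_0$ the identity. For a parameter $\tau>0$, define the formal series
$$E_r(z)=\Phi_{r-1}\big(e^{\tau w_r}\Phi_{r-1}^{-1}(z)\big).$$
By (5) and Cauchy's estimate, $[\Phi_{r-1}]=O(\ell^k)$, and its first entry lies in $[1,2]$. So there is a constant $A\ge1$ such that $\|[G_{\eta^r}\circ E_r]-[G_{\eta^r}]\|\le\ell^A\tau w^*$ whenever $\tau w^*\le1$. Set
$$\tau=\alpha\omega\ell^{-A}/w^*.$$

By Lemma 11 and the inverse function theorem, there is $\tilde\eta^r$ with
$$\Gamma(\tilde\eta^r)=\big(\eta^r_0+\alpha\sigma,\ [G_{\eta^r}\circ E_r]\big),\qquad\tilde\eta^r-\eta^r=\alpha\sigma(\kappa+O(\alpha)).\tag{6}$$
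Let $R_{t,1}=Re^{\tilde\eta^r_j}$ for $j\le k$, and $R_{t,1}=R_{t,0}$ for $j=k+1$. All reproduction numbers lie strictly between $1/2$ and $2$.

Define the offsets $o_t=\sum_{l<j}(\tilde\eta^r_l-\eta^r_l)$ for $1\le j\le k$, and $o_t=0$ for $j\in\{0,k+1\}$. The linear coefficients in (6) give $\sum_l(\tilde\eta^r_l-\eta^r_l)=\tau w_r$. Hence, for $b\in\{0,1\}$,
$$\log R_{t,b}=\xi_{t+1}-\xi_t+b(o_{t+1}-o_t)+O(\tau w^*).\tag{7}$$
By (6) and Lemma 11, all offsets are $O(\alpha\sigma)$, and
$$|o_t|>3\omega\quad\text{and}\quad|o_{t+1}-o_t|>3\omega\qquad\text{for }1\le j\le k.\tag{8}$$

*Step 2: the cost.* Let the initial prevalence $z_0$ be the largest reciprocal of an integer with $z_0\le\alpha\omega\tau^{1/k}\ell^{-2}$. For $0\le t\le\ell$ and $b\in\{0,1\}$, the *gate* $(t,b)$ is the interval
$$\{z:\ |\log(z/z_0)-\xi_t-b\,o_t|\le\omega\}.$$
The two gates at time $t^*$ coincide. We replace them by the interval
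$$\{z:\ |z-\Phi_\nu(e^{\tau w^*}z_0)|\le z_0\tau/4\},\tag{9}$$
which they contain by (5). The cost is $0$ if the prevalence lies in some gate, and $1$ otherwise.

Let $\beta=\alpha z_0\tau/\ell$. Call a trajectory *calm* if $|z_{t+1}-f_{R_a}(z_t)|\le\beta$ for every $t<\ell$, where $a$ is the action played at time $t$. For a bit vector $\mathbf b$, the *word* $\mathbf b$ is the action sequence that plays $(t,b_r)$ at every time $t$ of round $r$.

*Step 3: a calm trajectory that stays in the gates follows a word.* Suppose that a calm step starts in gate $(t,b)$, uses action $(t',b')$ and ends in gate $(t'',b'')$. The nonlinearity and the noise change the logarithm of the prevalence by $O(z_0+\beta/z_0)=O(\alpha\omega)$. So (7) gives
$$\big|\xi_t+\xi_{t'+1}-\xi_{t'}-\xi_{t''}+b\,o_t+b'(o_{t'+1}-o_{t'})-b''o_{t''}\big|\le3\omega.\tag{10}$$
In particular, $|\xi_t+\xi_{t'+1}-\xi_{t'}-\xi_{t''}|<\sigma$.

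This last combination is an integer multiple of $\log R$ plus $\sigma(s_t+s_{t'+1}-s_{t'}-s_{t''})$. The second term is $O(\alpha)$, so the first vanishes. The second is then an integer multiple of $\sigma$ with modulus below $\sigma$, so it vanishes too. Thus $\{t,t'+1\}=\{t',t''\}$, which forces $t'=t$ and $t''=t+1$.

Now (10) reads
$$|(b-b')o_t+(b'-b'')o_{t+1}|\le3\omega.$$
If $1\le j\le k$ and $b\ne b'$, the left side equals $|o_t|$ or $|o_{t+1}-o_t|$, contrary to (8). Hence $b=b'$ whenever $1\le j\le k$, and the first term always vanishes. By (8) again, either $b''=b'$ or $o_{t+1}=0$. In both cases the step ends in gate $(t+1,b')$.

The type of action can therefore change only at positions $0$ and $k+1$, and at position $k+1$ the two actions are equal. The claim follows by induction from time $0$.

*Step 4: words compute subset sums.* Let $\Psi_t$ be the composition of the first $t$ maps of the word $\mathbf b$. By (7),
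$$\log\Psi_t'(0)=\xi_t+b_ro_t+O(\alpha\omega),$$
so (5) applies. As long as the prevalence is at most $4z_0$, an error made at one step is amplified by at most a constant factor over all later steps. By induction, a calm trajectory that follows $\mathbf b$ satisfies
$$z_t=\Psi_t(z_0)+O(\ell\beta)=\Psi_t(z_0)+O(\alpha z_0\tau).$$
By (5), it lies in a gate at every time $t\le\ell$ other than $t^*$.

Put $S=\sum_{r\le\nu}b_rw_r$. By (6), composing a round $r$ of type $1$ with $\Phi_{r-1}(z)$ gives $\Phi_r(e^{\tau w_r}z)$ up to degree $k$. By induction over the rounds, $\Psi_{t^*}(z)-\Phi_\nu(e^{\tau S}z)$ vanishes to order $k+1$ at $0$.

By (5), this difference is bounded on a disc of radius $c/\ell$. The Schwarz lemma bounds its value at $z_0$ by $O((\ell z_0)^{k+1})=O(\alpha z_0\tau)$. Therefore
$$z_{t^*}=\Phi_\nu(e^{\tau S}z_0)+O(\alpha z_0\tau).$$
Since $\Phi_\nu'\ge1/2$ on $[0,2z_0]$, different integers $S$ give main terms at least $z_0\tau/2$ apart. Thus $z_{t^*}$ lies in the gate (9) if and only if $S=w^*$.

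*Step 5: the value and the size of the instance.* Round each reproduction number to a rational within $\beta/2$. This changes $f_R$ by at most $\beta/2$ on $[0,1]$. Take $N$ to be a multiple of $1/z_0$, within a constant factor of the smallest possible, such that
$$2\ell e^{-N\beta^2/2}\le\gamma^{t^*}/(8H).$$
By Hoeffding's inequality, under any policy the trajectory fails to be calm with probability at most $\gamma^{t^*}/(8H)$.

Suppose that some subset sums to $w^*$. Its word pays nothing up to time $\ell$ on calm trajectories, so
$$V^*(Nz_0)\le H\gamma^\ell+\gamma^{t^*}/8\le\gamma^{t^*}/4.$$
If no subset sums to $w^*$, Steps 3 and 4 show that every calm trajectory leaves the gates by time $t^*$. Then $V^*(Nz_0)\ge7\gamma^{t^*}/8$. Accuracy $\varepsilon=\gamma^{t^*}/4$ separates the two cases. For the second statement take $\gamma=1-1/t^*$, so that $\gamma^{t^*}\ge1/4$.

The instance can be built in polynomial time. Equation (6) is solved by the contraction that iterates with the fixed matrix $\Gamma'(0)^{-1}$, and the slack in Steps 3 and 4 allows the endpoints of the gates to be rounded within $\beta$.

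For both statements, $\ell$ and $H$ are polynomial in $\nu$, the input length is polynomial in $\nu$ and $\log w^*$, and
$$N=(w^*)^{2+2/k}\,\nu^{O(1)}.$$
Since $(2+2/k)(1/2-\delta)\le1-\delta$, an algorithm as in the statement would solve Subset Sum in time $(w^*)^{1-\delta/2}\nu^{O(1)}$. This contradicts SETH by [16]. ∎

The reduction is deterministic, so the randomized form of SETH excludes randomized algorithms as well. The models in Theorem 12 satisfy Assumption 2 with $B=O(\mathcal L)$, and Theorem 8 solves them in time $\sqrt N\,\mathcal L^{O(1)}$ for fixed $\gamma$. Under SETH, their complexity exponent in the population size is therefore exactly $1/2$.

## 6 Conclusions

The cost of solving a population MDP is governed by the number of states that can be told apart through the demographic noise, which is about $\sqrt n$. For the dynamic SIS model this cost is attained with polylogarithmic dependence on the accuracy, and under SETH it is necessary even for a single state. For arbitrary data under Assumption 1 and any number of compartments, the optimal dependence on size and accuracy is $\min\{n,\sqrt n/\varepsilon^2\}$ up to logarithms.

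The results are asymptotic: we have not optimized the logarithmic factors or tested the methods numerically. Two questions remain open. The first is whether three or more compartments with analytic data admit square-root time at high accuracy. Our argument would then require lattice sums over regions with curved boundaries. The second is whether the factor $1/(1-\gamma)$ in Theorem 8 can be reduced, for example by running inexact policy iteration on the piecewise polynomial representation.
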